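\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\V}{V(T_*,\beta)}
\newcommand{\ip}[2]{\left\langle #1,\;#2\right\rangle}

\begin{document}

\title{\sffamily The Fixed Points of Relaxed Averaged\\
Alternating Reflections from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Luke's description of the fixed points of the relaxed
averaged alternating reflections operator for two closed convex sets in a
Hilbert space. One identity shows that the two projection conditions at a fixed
point are together equivalent to the condition that defines the gap vector.
Both inclusions of the theorem follow at once, and the only result quoted is
the projection theorem.
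\end{abstract}

\section{Introduction}

In phase retrieval one looks for a signal that satisfies two constraints, and
noise often makes these constraints incompatible. For disjoint convex sets the
Douglas--Rachford operator has no fixed point \cite{BCL}. Luke \cite{Luke05}
addressed this with the Relaxed Averaged Alternating Reflections (RAAR)
algorithm. His main result \cite[Theorem 2.2]{Luke05} says that, for convex
sets $A$ and $B$, the fixed points of RAAR are obtained by shifting the points
of $B$ nearest to $A$ by an explicit multiple of the gap between the sets.

The original argument proves one inclusion by a pair of opposite norm estimates
and leaves the other to the reader. The result is revisited in
\cite[Lemma 2.1]{Luke08}, and Thao \cite[Proposition 3]{Thao} carries out the
same method in full for a related operator. Luke and Martins
\cite[Theorem 3.13]{LM} treat nonconvex sets. The simplest earlier proof known
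to us, and the closest to ours, is that of Dao and Phan
\cite[Lemma 2.13(i)]{DP}. For each inclusion separately, they reduce the
question to the fixed points of alternating projections, whose structure is
known from Cheney and Goldstein \cite{CG} and Bauschke and Borwein
\cite{BB93,BB94}.

In this note we show that the norm estimates, the reduction to alternating
projections and the separate proof of the converse can all be dropped. The gap
vector is itself a projection, so it is characterized by a variational
inequality. The fixed point equation makes that inequality a positive
combination of the two inequalities for the projections in a RAAR step, and
each of the two can be recovered from the combination. Adding these
inequalities is an idea already present in \cite{Luke05}. Our observation is
that the sum identifies the gap vector immediately, and that the whole argument
is reversible.

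Section \ref{s:RAAR} contains the definitions, the theorem and its proof. In
Section \ref{s:compare} we compare the proof with its predecessors.

\section{Nearest Points and the RAAR Operator}\label{s:RAAR}

\subsection{Projectors and the gap vector}

Let $\LL$ be a real Hilbert space; a complex space is covered by taking the
real part of its inner product. We use the projection theorem
\cite[Theorem 3.16]{BC}: if $C\subset\LL$ is nonempty, closed and convex, then
every $x\in\LL$ has a unique nearest point $P_Cx$ in $C$, and for $p\in C$,
\begin{equation}\label{e:proj}
p=P_Cx\quad\Longleftrightarrow\quad
\ip{x-p}{c-p}\le 0\ \text{ for all } c\in C.
\end{equation}
We write $R_C=2P_C-I$ for the reflector.

Fix nonempty closed convex sets $A,B\subset\LL$. Call $(e,f)\in A\times B$ a
\emph{nearest pair} if $\|f-e\|=\dist(A,B)$. In such a pair $e=P_Af$, since no
point of $A$ can be closer to $f$. The first entries of the nearest pairs form
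the set $E$ of points of $A$ nearest to $B$, and the second entries form the
set $F$ of points of $B$ nearest to $A$. These sets may be empty.

The \emph{gap vector} is $g=P_{\cl(B-A)}(0)$. By definition it is the only
element of the closed convex set $\cl(B-A)$ whose norm is $\dist(A,B)$. Hence,
for $e\in A$ and $f\in B$,
\begin{equation}\label{e:gap}
(e,f)\text{ is a nearest pair}\quad\Longleftrightarrow\quad f-e=g.
\end{equation}

\subsection{The RAAR operator: fixed points}

In the notation of \cite{Luke05}, the RAAR operator is
\[
\V=\beta T_*+(1-\beta)P_B,\qquad
T_*=\tfrac12(R_AR_B+I)=I-P_B+P_AR_B,
\]
so that
\begin{equation}\label{e:res}
I-\V=(1-\beta)(I-P_B)+\beta\,(P_B-P_AR_B).
\end{equation}

\medskip
\noindent{\sc Theorem 2.1} (Luke). {\em For $0<\beta<1$,
\begin{equation}\label{e:fix}
\Fix\V=F-\frac{\beta}{1-\beta}\,g,
\end{equation}
and each fixed point $u$ satisfies
\begin{gather*}
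(i)\ u=P_Bu-\frac{\beta}{1-\beta}\,g;\qquad
(ii)\ P_Bu-P_AR_Bu=g;\\
(iii)\ P_Bu\in F\ \text{ and }\ P_AP_Bu\in E.
\end{gather*}}

\noindent{\it Proof.}
Put $t=\beta/(1-\beta)>0$. By \eqref{e:res}, $u$ is a fixed point if and only
if there are $e\in A$ and $f\in B$ such that $u=f-t(f-e)$ and
\begin{equation}\label{e:step}
f=P_Bu,\qquad e=P_A(2f-u).
\end{equation}
So take any $e\in A$ and $f\in B$, and set $d=f-e$ and $u=f-td$. We claim that
\eqref{e:step} holds if and only if $d=g$.

Since $u-f=-td$ and $(2f-u)-e=(1+t)d$, we have, for all $a\in A$ and $b\in B$,
\begin{equation}\label{e:id}
\frac{\ip{u-f}{b-f}}{t}+\frac{\ip{(2f-u)-e}{a-e}}{1+t}
=\ip{0-d}{(b-a)-d}.
\end{equation}
By \eqref{e:proj}, condition \eqref{e:step} says that both terms on the left
are always nonpositive. The first vanishes at $b=f$ and the second at $a=e$, so
this happens if and only if their sum is always nonpositive. By \eqref{e:id},
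that means $\ip{0-d}{c-d}\le0$ for all $c\in B-A$, or equivalently, by
continuity, for all $c\in\cl(B-A)$. By \eqref{e:proj} this says that $d=g$, as
claimed.

In view of \eqref{e:gap}, the fixed points are therefore exactly the points
$u=f-tg$ with $(e,f)$ a nearest pair, which is \eqref{e:fix}. For such a point
\eqref{e:step} gives $P_Bu=f$ and $P_AR_Bu=e$. Thus (i) and (ii) hold, and so
does (iii), because $f\in F$ and $P_Af=e\in E$. $\quad\blacksquare$

\medskip
The proof does not distinguish between $g=0$ and $g\ne0$, nor does it assume
that the distance between the sets is attained. When it is not attained, both
sides of \eqref{e:fix} are empty.

\section{Comparison with Earlier Proofs}\label{s:compare}

For a fixed point $u$, and with $y=u-P_Bu$, the proof in \cite{Luke05} arrives
at the inequality $\ip{b-a}{y}\le-\|y\|^2/t$. It then takes a sequence in $B-A$
converging to $g$, bounds $\|y\|$ from above by the Cauchy--Schwarz inequality,
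bounds it from below by the minimality of $\|g\|$, and uses the case of
equality. But that inequality is already \eqref{e:proj} for the statement
$-y/t=g$, so none of these four steps is needed. The opposite inclusion, which
is an exercise there, comes from putting $a=e$ or $b=f$ in \eqref{e:id}.

The proof of Dao and Phan \cite{DP} rests on two quoted results beyond the
projection theorem. One is the invariance of projections along rays,
$P_C(P_Cx+s(x-P_Cx))=P_Cx$ for $s\ge0$. The other is the theorem on alternating
projections that $e=P_Af$ and $f=P_Be$ imply $f-e=g$. For one inclusion they
solve the fixed point equation, apply ray invariance twice, and invoke that
theorem. For the other they start from a nearest pair, apply ray invariance
twice more, and evaluate the operator. The proof above makes one computation
for both inclusions and never passes through the system $e=P_Af$, $f=P_Be$ to
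identify $g$. The two quoted results are themselves consequences of
\eqref{e:proj}; the identity \eqref{e:id} takes the place of their proofs as
well as of their applications.

Dao and Phan consider a larger family of operators, built from the relaxed
projectors $P_C^\lambda=(1-\lambda)I+\lambda P_C$. It includes
$\V=\frac12(I+P_A^{2\beta}P_B^2)$. To show that our savings do not come from
specializing, we recover their formula in the same way. The parameters below
include their range $\lambda,\mu\in(0,2]$ with $\min\{\lambda,\mu\}<2$.

\medskip
\noindent{\sc Proposition 3.1.} {\em If $\lambda$, $\mu$ and
$\kappa=\lambda+\mu-\lambda\mu$ are positive, then
$\Fix\big(P_A^\mu P_B^\lambda\big)=F-(\mu/\kappa)\,g$.}

\medskip
\noindent{\it Proof.}
A point $u$ is fixed if and only if there are $e\in A$ and $f\in B$ such that,
with $r=(1-\lambda)u+\lambda f$,
\[
u=(1-\mu)r+\mu e,\qquad f=P_Bu,\qquad e=P_Ar.
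\]
With $d=f-e$, the first equation is equivalent to $u-f=-(\mu/\kappa)d$, and it
gives $r-e=(\lambda/\kappa)d$. Then \eqref{e:id} holds with $2f-u$, $t$ and
$1+t$ replaced by $r$, $\mu/\kappa$ and $\lambda/\kappa$. As before, the last
two equations are together equivalent to $d=g$, and \eqref{e:gap} gives the
formula. $\quad\blacksquare$

\section{Concluding Remarks}

In geometric terms, \eqref{e:id} expresses the standard fact that a linear
functional is minimized over $B-A$ at $f-e$ exactly when it is minimized over
$B$ at $f$ and maximized over $A$ at $e$. The role of the relaxation is to make
both projection residuals at a fixed point multiples of $f-e$, with opposite
signs, so that one functional serves for all three sets. The parameter $\beta$
affects only the sizes of these multiples. This is why the projections of the
fixed points onto $B$ form the same set $F$ for every $0<\beta<1$.

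\end{document}
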